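\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{Optimal combination of on-line linear perceptrons;\\
An exact threshold and a sharp lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hara and Okada showed that averaging $K$ linear perceptrons, trained on-line on the same $m$ examples from independent initial weights, at best halves the generalization error. We ask how much is gained when the average is replaced by an arbitrary function of the initial and final weight vectors. The inputs are uniform on the unit sphere in $N$ dimensions, the teacher is Gaussian and noiseless, and the weights are exact real numbers. For $m,N\ge2$ and initial vectors in general position, the ensemble determines every example, in order and up to sign, if and only if $m\le\min(K-1,N)$. It attains the Bayes error of batch learning if and only if $K>\min(m,N)$. Our main result concerns smaller ensembles. For orthogonal initial vectors of length $\sqrt N$, $K\le N-c_0$ and $m\ge c_0N^2\log N/(N-K)$, with $c_0$ an absolute constant, the least error of any combination is
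$\frac12\bigl(1+\frac1K-\frac{K-1}{N}\bigr)\bigl(1-\frac1N\bigr)^m$
up to a relative error $1/N$. An explicit weighted average attains this value, and a similar formula holds for inhomogeneous initial vectors.
\end{abstract}

\maketitle

\section{Introduction}

In on-line ensemble learning, several students start from different weight vectors and see the same examples once, in the same order. The examples are discarded, and the students are combined to make a prediction.

Urbanczik analyzed this setting for the majority vote of $K\ll N$ simple perceptrons with $N$ inputs \cite{Urbanczik}. He found that a large ensemble can be imitated by a single student, and suggested that an ensemble may be a poor use of a large state space. Hara and Okada solved the linear case for finite $K$ \cite{HO}. For homogeneous initial vectors, the error of the average after $tN$ examples is $\frac12(1+1/K)e^{-t}$. For inhomogeneous ones, weighted averaging changes the prefactor, and the best weights are constant in time. The Bayes error of batch learning is $\frac12(1-t)_+$, which is much smaller.

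These analyses fix the form of the combination. They leave open whether the missing information has been lost by the students or is only lost by averaging them. We keep the students and the learning algorithm of Ref.~\cite{HO}, and allow any rule that uses their initial and final weight vectors. We take spherical inputs, a Gaussian teacher, and exact real weights. In this introduction the initial vectors are in general position and $m,N\ge2$.

For large ensembles, nothing has been lost. The ordered list of $m$ examples can be computed from the ensemble, up to signs, exactly when $m\le\min(K-1,N)$ (Theorem~\ref{thm:decode}). With several learning rates, $m+\lceil m/N\rceil$ students record $m$ examples for every $m$ (Proposition~\ref{prop:rates}). Thus an ensemble can use almost all of its state space. The Bayes error is attained exactly when $K>\min(m,N)$ (Theorem~\ref{thm:bayes}).

For smaller ensembles, we find the optimal error at long times (Theorem~\ref{thm:main}). With $K=\kappa N$ orthogonal initial vectors, $0<\kappa<1$, and $t$ at least a constant times $\log N/(1-\kappa)$, the error of Ref.~\cite{HO} can be multiplied by $1-\kappa+o(1)$, and no rule does better. Hence $N+1$ students have zero error from $t=1$ onward, while the error of $0.99N$ students still decays as $e^{-t}$. The optimal rule is a weighted average whose weights depend on the overlaps between initial and final vectors.

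The closest earlier work on general rules concerns federated least squares. Driouich et al.\ and Diana et al.\ showed that $N+1$ pairs of initial and final weights of full-batch gradient descent reveal its fixed point, and that order $N$ pairs can be necessary for exact recovery \cite{Driouich,Diana}. Finding the fixed point of an affine map in this way is the secant method \cite{Wolfe}. The sufficiency of $N+1$ students in Theorem~\ref{thm:bayes} is an instance of it, and is not new. Those results do not recover individual examples, and they do not give the error attainable with fewer pairs.

Individual examples have been reconstructed from nonlinear networks \cite{Wang,SPEAR}. Iurada et al.\ proposed that reconstruction becomes possible at about $mN$ parameters, and proved identifiability results for random features with $\omega(mN\log^2N)$ parameters \cite{Iurada}. In our model the threshold is exactly $(m+1)N$ parameters for $m\le N$, and the order of the examples is recovered as well.

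\section{Model}

\subsection{Teacher, students and learning algorithm}

Let $N\ge2$. The inputs $x_1,\ldots,x_m$ are independent and uniform on the unit sphere of $\R^N$. The teacher $B$ is an independent standard Gaussian vector, and the labels are $v_j=B\cdot x_j$. Student $k=1,\ldots,K$ follows
\begin{equation}
J^k(j)=J^k(j-1)+\eta\,\bigl(v_j-J^k(j-1)\cdot x_j\bigr)\,x_j .
\label{update}
\end{equation}
We take $\eta=1$, as in Ref.~\cite{HO}, except where learning rates are mentioned. The update is unchanged if $(x_j,v_j)$ is replaced by $(-x_j,-v_j)$, so an example can only be recovered up to this sign.

The initial vectors $J^k(0)$ are fixed, and so carry no information about the teacher. Let $\cV$ be the span of their differences, and put
\[
r=\dim\cV,\qquad d=N-r .
\]
In general position, $r=\min(K-1,N)$. Let $V$ be an $N\times r$ matrix whose columns are an orthonormal basis of $\cV$. We write $\Pi=VV^T$ and $\Pi_\perp=I-\Pi$.

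Let $s$ be the point nearest to the origin in the affine hull of the initial vectors, so that $\Pi s=0$. Put $q_*=|s|^2/N$. If all $|J^k(0)|=\sqrt N$, then
\[
q_*=\min_{\sum_kC_k=1}\ \sum_{k,k'}C_kC_{k'}\,q_{kk'}(0)\le1,
\]
where $q_{kk'}(0)=J^k(0)\cdot J^{k'}(0)/N$ are the initial overlaps. If these vectors are also orthogonal, then $r=K-1$ and $q_*=1/K$.

\subsection{Ensemble output}

A \emph{combination rule} is any measurable function $\overline u$ of a test input $x$ and the final vectors $J^1(m),\ldots,J^K(m)$. It may depend on $m$ and on the initial vectors. It has no other access to the examples or the teacher. Its generalization error is $\frac12\av{(B\cdot x-\overline u)^2}$, where the brackets average over all randomness. We denote the infimum over all rules by $\epsilon_*$.

Below, $\|\cdot\|$ is the Hilbert--Schmidt norm, and $\TV$ is the total variation distance between the laws of two random variables. The letter $c$ denotes an absolute constant that may change from line to line.

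\section{Theory}

\subsection{Generalization error}

Put $Q_j=I-x_jx_j^T$ and $P=Q_m\cdots Q_1$. A student started at $w$ ends at $B-P(B-w)$. The weights that produce $s$ from the initial vectors therefore produce
\begin{equation}
z=B-P(B-s)
\label{z}
\end{equation}
from the final vectors. Knowing all the final vectors is equivalent to knowing $(PV,z)$. The best prediction is the conditional mean of $B\cdot x$, so
\begin{equation}
\epsilon_*=\frac1{2N}\,\inf_g\av{|B-g(PV,z)|^2}.
\label{epsstar}
\end{equation}

Each factor $Q_j$ multiplies the squared length of a vector by an independent copy of $1-\zeta^2$, where $\zeta$ is one coordinate of an input. Define
\[
\rho=\av{1-\zeta^2}=1-\frac1N,\qquad
\mu=\av{(1-\zeta^2)^2}=1-\frac2N+\frac3{N(N+2)}\le\rho^2e^{2/N^2}.
\]
For every fixed $w$ we then have
\begin{equation}
\av{|Pw|^2}=\rho^m|w|^2,\qquad
\av{\|P\|^2}=N\rho^m,\qquad
\av{\|P\|^4}\le N^2\mu^m .
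\label{moments}
\end{equation}
It follows that $z$ is the best average with constant weights, and that its error is
\begin{equation}
\epsilon_{\rm const}=\tfrac12(1+q_*)\,\rho^m .
\label{const}
\end{equation}
This is the result of Ref.~\cite{HO} for initial vectors uncorrelated with the teacher.

Let $\cE$ be the span of the inputs, and $\Pi_\cE$ the projection onto it. The conditional mean of $B$ given all the examples is $\Pi_\cE B$. Hence
\begin{equation}
\epsilon_*\ge\epsilon_{\rm Bayes}=\tfrac12\,(1-m/N)_+ ,
\label{bayes}
\end{equation}
with equality if and only if $\Pi_\cE B$ is almost surely a function of $(PV,z)$.

The range of $I-P$ lies in $\cE$. If $Pw=w$, then no factor shortens $w$, so $w\perp\cE$. Thus $I-P$ vanishes on $\cE^\perp$ and maps $\cE$ bijectively onto itself. In particular, given the inputs, $z-s=(I-P)(B-s)$ has an everywhere positive density on $\cE$.

\subsection{Dynamics of differences between students}

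In this subsection the labels are arbitrary, and the learning rates lie in $(0,2)$. Let $X$ be the $m\times N$ matrix with rows $x_j^T$, and let $L$ be the strictly lower triangular part of $XX^T$. The residuals in Eq.~(\ref{update}) solve a triangular system with matrix $I+\eta L$, which gives
\begin{equation}
J(m)=J(0)+\eta X^T(I+\eta L)^{-1}\bigl(v-XJ(0)\bigr).
\label{closed}
\end{equation}
This is the usual compact form of a product of rank-one updates \cite{SVL}.

Let $w(j)$ be a linear combination of differences between students with the same rate $\eta$. Put $a_j=x_j\cdot w(j-1)$, so that $w(j)=w(j-1)-\eta a_jx_j$. The vector $a\in\R^m$ satisfies
\begin{equation}
\eta X^Ta=w(0)-w(m),\qquad (I+\eta L)\,a=Xw(0).
\label{diff}
\end{equation}
Let $w'$ be a second such combination, with rate $\eta'$ and vector $a'$. Since $|x_j|=1$, step $j$ lowers $w\cdot w'$ by $(\eta+\eta'-\eta\eta')a_ja'_j$. Therefore
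\begin{equation}
(\eta+\eta'-\eta\eta')\;a\cdot a'=w(0)\cdot w'(0)-w(m)\cdot w'(m).
\label{energy}
\end{equation}
The coefficient on the left is positive. So $a\cdot a'$ can be computed from the initial and final vectors, although $a$ and $a'$ are not observed.

\subsection{Dynamics of the orientation of the ensemble}

We now show that the orientation of $PV$ becomes uniformly random in total variation. A weaker distance would not suffice, because a rule may use the weights to unlimited precision. In this subsection $\eta=1$, and $V$ is any $N\times r$ matrix with orthonormal columns, where $r\ge1$ and $d=N-r\ge2$.

Let $\cW$ be a subspace of dimension $r$, and let $H$ be the projection onto $\cW^\perp$. A new input can be written as $x=\sqrt u\,\xi+\sqrt{1-u}\,\alpha$. Here $u,\xi,\alpha$ are independent, $\av u=d/N$, and $\xi$ and $\alpha$ are uniform unit vectors in $\cW^\perp$ and $\cW$. With $Q=I-xx^T$, the complement of $Q\cW$ is $(\cW^\perp\cap x^\perp)\oplus\R x$. Almost surely it again has dimension $d$, and its projection is
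\begin{equation}
H'=\widetilde H+xx^T,\qquad \widetilde H=H-\xi\xi^T .
\label{Hstep}
\end{equation}
Since $H'Q=\widetilde H$, every fixed vector $w$ satisfies
\begin{equation}
\av{\operatorname{dist}(Qw,Q\cW)^2}=(1-1/d)\operatorname{dist}(w,\cW)^2 .
\label{dist}
\end{equation}

\begin{lemma}\label{lem:contract}
Let $H(j)$ be the result of $j$ steps of Eq.~(\ref{Hstep}), started from any $\cW$. For every antisymmetric matrix $\Omega$,
\[
\av{\|H(2d)\,\Omega\,H(2d)\|^2}\ge\gamma\,\|\Omega\|^2,\qquad \gamma=\frac{d^2}{5N^2}.
\]
\end{lemma}

\begin{proof}
Assume $\|\Omega\|=1$. Equation~(\ref{Hstep}) gives $\av{H'}=(1-1/d)H+I/N$. For $j\ge d$ it follows that $\av{H(j)}\succeq\frac{d}{2N}I$, and so $\av{\|H(j)\Omega\|^2}\ge d/(2N)$.

By antisymmetry,
\[
\|H'\Omega H'\|^2=\|H\Omega H\|^2-2|H\Omega\xi|^2+2|\widetilde H\Omega x|^2 ,
\]
and $\widetilde H\Omega\xi=H\Omega\xi$. Averaging over one input gives $\av{|H\Omega\xi|^2}=\|H\Omega H\|^2/d$ and
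\[
\av{|\widetilde H\Omega x|^2}
=\frac{\|H\Omega H\|^2+(1-1/d)\|H\Omega(I-H)\|^2}{N}
\ge\frac{\|H\Omega\|^2}{2N}.
\]
Thus $\phi_j=\av{\|H(j)\Omega H(j)\|^2}$ obeys $\phi_{j+1}\ge(1-2/d)\phi_j+d/(2N^2)$ for $j\ge d$. After $d$ such steps, $\phi_{2d}\ge(1-e^{-2})d^2/(4N^2)\ge\gamma$.
\end{proof}

The next proof follows a strategy developed for Kac's walk, in which a contraction estimate \cite{Oliveira} is turned into a total variation bound by a discrete form of Malliavin calculus \cite{PS}. Reference~\cite{Jiang} also uses integration by parts with a cutoff. Our factors are singular projections, so we first extract a walk on rotations from their symmetry.

\begin{lemma}\label{lem:mix}
Let $P$ be a product of $2dn$ independent factors $Q_j$, and let $W$ be an independent Haar matrix in $O(N)$. Then
\[
\TV(PV,\,WPV)\le c\,nN^4\exp\Bigl(-\frac{nd^2}{20N^2}\Bigr).
\]
\end{lemma}

\begin{proof}
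\emph{Step 1: a walk on rotations.}
Let $Z_1,\ldots,Z_n$ be independent products of $2d$ factors each. By QR decomposition, write $Z_iV=O_iVT_i$, where $O_i\in SO(N)$ and $T_i$ is an almost surely invertible $r\times r$ matrix. Let $U_1,\ldots,U_n$ be independent Haar elements of the group $\{U\in SO(N):UV=V\}\cong SO(d)$. Put
\[
F_0=I,\qquad F_i=F_{i-1}U_iO_i,\qquad
Z'_i=(F_{i-1}U_i)\,Z_i\,(F_{i-1}U_i)^T .
\]
The law of $Z_i$ is invariant under orthogonal conjugation, so the $Z'_i$ are independent and have this same law. We may take $P=Z'_n\cdots Z'_1$. Since $Z'_iF_{i-1}V=F_iVT_i$, we have
\[
PV=F_nV\,T_n\cdots T_1 .
\]
The $T_i$ depend only on the $Z_i$. Also, Haar measure on $SO(N)$ and on $O(N)$ give the same law to $WV$, because $r<N$. It therefore suffices to bound the mean distance of $F_n$ from Haar measure on $SO(N)$, conditionally on the $Z_i$. We write $\av{\cdots}_U$ for the average over the $U_i$ alone.

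\emph{Step 2: contraction.}
Let $H_i$ be the projection onto the complement of the range of $F_{i-1}V$, which is also the range of $Z'_{i-1}\cdots Z'_1V$. The map $\Gamma_i\Omega=H_i\Omega H_i$ is an orthogonal projection on the space of antisymmetric matrices. On that space define
\[
\cR_i=(I-\Gamma_i)\cdots(I-\Gamma_1),\qquad
\cR_{>i}=(I-\Gamma_n)\cdots(I-\Gamma_{i+1}),\qquad \cR=\cR_n .
\]
In a product of $j$ consecutive factors, Lemma~\ref{lem:contract} applies conditionally to every factor after the first. Summing over an orthonormal basis bounds the mean squared Hilbert--Schmidt norm of the product by $\binom N2(1-\gamma)^{j-1}\le N^2e^{-\gamma j}$. One of $\cR_i$ and $\cR_{>i}$ has at least $n/2$ factors. Hence
\begin{equation}
\av{\|\cR\|^2}\le N^2e^{-\gamma n},\qquad
\av{\min(\|\cR_i\|,\|\cR_{>i}\|)}\le Ne^{-\gamma n/4}.
\label{Rsmall}
\end{equation}

\emph{Step 3: derivatives.}
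Let $(\Xi_a)$ be an orthonormal basis of the antisymmetric matrices with $\Xi V=0$. Let $\partial_{ia}$ be the derivative at $\tau=0$ along $U_i\mapsto e^{\tau\Xi_a}U_i$. The matrices $E_{ia}=F_{i-1}\Xi_aF_{i-1}^T$ form an orthonormal basis of the range of $\Gamma_i$.

This variation multiplies $F_i,\ldots,F_n$ on the left by $e^{\tau E_{ia}}$. It leaves $E_{ia}$ and $\Gamma_1,\ldots,\Gamma_i$ fixed, and conjugates all the later $\Gamma_j$ by the same rotation. Thus $\partial_{ia}\cR=[\operatorname{ad}E_{ia},\cR_{>i}]\,\cR_i$, where $(\operatorname{ad}E)\Omega=E\Omega-\Omega E$. The operator norm of $\operatorname{ad}E_{ia}$ is at most $2$, so
\begin{equation}
\|\partial_{ia}\cR\|\le4\min(\|\cR_i\|,\|\cR_{>i}\|).
\label{dR}
\end{equation}

Let $\chi\in[0,1]$ be a fixed smooth function of $\|\cR\|^2$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. Put $\Lambda=\chi\,(I-\cR)^{-1}$, and $\Lambda=0$ where $\chi=0$. The inverse has operator norm at most $2$ on the support of $\chi$. Hence $\partial_{ia}\Lambda$ has operator norm at most $c\|\partial_{ia}\cR\|$.

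\emph{Step 4: integration by parts.}
The telescoping identity $I-\cR=\sum_i\Gamma_i\cR_{i-1}$ shows that every fixed antisymmetric $\Omega$ satisfies
\[
\chi\,\Omega=\sum_{i,a}h_{ia}E_{ia},\qquad
h_{ia}=\tr\bigl[E_{ia}^T\,(\cR_{i-1}\Lambda\Omega)\bigr].
\]
For a smooth function $f$ on $SO(N)$ with $|f|\le1$, let $D_\Omega f(F)$ be the derivative of $f(e^{\tau\Omega}F)$ at $\tau=0$. Then $\partial_{ia}[f(F_n)]=D_{E_{ia}}f(F_n)$. Invariance of Haar measure gives
\[
\av{\chi\,D_\Omega f(F_n)}_U=-\sum_{i,a}\av{f(F_n)\,\partial_{ia}h_{ia}}_U .
\]
In $h_{ia}$, only $\Lambda$ depends on $U_i$. The right side is therefore at most $\beta\|\Omega\|$ in absolute value, where $\beta=c\sum_{i,a}\av{\|\partial_{ia}\cR\|}_U$.

Apply this bound to $F\mapsto f(e^{\tau\Omega}F)$ and integrate over $0\le\tau\le1$. Every $W_0\in SO(N)$ equals $e^\Omega$ for some $\Omega$ with $\|\Omega\|\le\pi\sqrt N$. Since $1-\chi\le8\|\cR\|^2$, we obtain
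\[
\bigl|\av{f(W_0F_n)}_U-\av{f(F_n)}_U\bigr|
\le\pi\sqrt N\,\beta+16\av{\|\cR\|^2}_U .
\]
Now average over a Haar rotation $W_0$, take the supremum over $f$, and average over the $Z_i$. There are at most $nN^2$ pairs $(i,a)$, so Eqs.~(\ref{Rsmall}) and (\ref{dR}) give the result.
\end{proof}

\section{Results}

\subsection{Recovery of the examples}

We say that the ensemble \emph{determines the examples} if the ordered list $\pm(x_1,v_1),\ldots,\pm(x_m,v_m)$ is almost surely a function of the final vectors. The impossibility statements use a standard topological fact.

\begin{lemma}\label{lem:degree}
Let $\mathcal M$ be a compact smooth manifold without boundary, of dimension $n\ge1$. A smooth map $f:\mathcal M\to\R^p$ with $p\le n$ is not injective on any subset of full measure.
\end{lemma}

\begin{proof}
Suppose the maximal rank of $df$ is less than $n$. Near a point of maximal rank, $f$ is a coordinate projection with fibers of positive dimension, and Fubini's theorem applies.

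Otherwise $p=n$, and $f(\mathcal M)$ has nonempty interior. The critical values form a null set by Sard's theorem, and so does the image of any null set. Hence some regular value in $f(\mathcal M)$ has all its preimages in the given subset. The number of preimages of a regular value is constant modulo $2$ \cite[\S4]{Milnor}. It is even, because $f$ is not onto.
\end{proof}

\begin{theorem}\label{thm:decode}
Let $m,N\ge2$. The ensemble determines the examples if and only if $m\le r$. In that case they can be computed with polynomially many exact arithmetic operations and square roots, even if the labels are arbitrary.
\end{theorem}

The decoder finds a chain of invariant subspaces. The link between such chains and factorizations is classical in operator theory \cite{Brodskii}.

\begin{proof}
Suppose $m\le r$. Choose $m$ differences $w^1,\ldots,w^m$ with linearly independent initial values. Let $A$ be the $m\times m$ matrix whose columns are their vectors $a^i$. Almost surely, $X$ has rank $m$, the matrix $A$ is invertible by Eq.~(\ref{diff}), and $x_j\cdot x_{j+1}\ne0$ for all $j$. The decoder has four steps.
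\begin{enumerate}
\item Compute $A^TA$ from Eq.~(\ref{energy}), and a Cholesky factor $\widehat A$ with $\widehat A^T\widehat A=A^TA$. Then $\widehat A=OA$ for an unknown orthogonal matrix $O$.

\item Compute $\widehat X=OX$ and then $\widehat L=OLO^T$. By Eq.~(\ref{diff}), they are the unique solutions of
\[
\eta\widehat X^T\widehat a^{\,i}=w^i(0)-w^i(m),\qquad
\eta\widehat L\,\widehat a^{\,i}=\widehat Xw^i(0)-\widehat a^{\,i},
\]
where $\widehat a^{\,1},\ldots,\widehat a^{\,m}$ are the columns of $\widehat A$.

\item The subdiagonal of $L$ has no zeros, so the range of $L^j$ is spanned by the coordinate vectors $e_{j+1},\ldots,e_m$. Thus $\pm Oe_j$ are the two unit vectors in the range of $\widehat L^{j-1}$ that are orthogonal to the range of $\widehat L^j$. This gives $\pm x_j=\widehat X^T(\pm Oe_j)$.

\item Fix the signs arbitrarily, and solve Eq.~(\ref{closed}) for the labels. The solution is unique because $X^T$ is injective.
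\end{enumerate}

Next suppose $r<m\le N$, and condition on $\cE$. The lines $\R x_1,\ldots,\R x_m$ range over a product of projective spaces of total dimension $m(m-1)$. By the linear Blaschke--Petkantschin formula \cite{SW}, their density is proportional to $\det(XX^T)^{(N-m)/2}$, which is positive almost everywhere. The matrix $(I-P)V$ has its columns in $\cE$, so it lies in a space of dimension $mr\le m(m-1)$. Lemma~\ref{lem:degree} gives the following statement.
\begin{quote}
$(*)$ If $2\le m\le N$ and $r<m$, then conditionally on $\cE$ the lines are not almost surely a function of $PV$.
\end{quote}
Given the lines, $z$ has a positive density on $s+\cE$. If the lines were almost surely a function of $(PV,z)$, Fubini's theorem would let us fix one value of $z$. This contradicts $(*)$.

Finally suppose $m>N$. Fix $B$, $x_1$ and $x_m$. The final vectors are then functions of $P$, which may be regarded as a linear map from $x_1^\perp$ to $x_m^\perp$. Such maps form a space of dimension $(N-1)^2$. The remaining lines form a manifold of dimension $(m-2)(N-1)\ge(N-1)^2$, so Lemma~\ref{lem:degree} applies again.
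\end{proof}

The limit $m\le N$ comes from the common learning rate.

\begin{proposition}\label{prop:rates}
Write $m=(G-1)N+p$ with $1\le p\le N$. Take $G$ groups of students with distinct rates $\eta_1,\ldots,\eta_G\in(0,2)$. Let the last group have $p+1$ students and each other group $N+1$, with affinely independent initial vectors in each group. These $m+\lceil m/N\rceil$ students determine the examples, even if the labels are arbitrary. For any fixed rates, more than $m(1-1/N)$ students are necessary.
\end{proposition}

\begin{proof}
There are $m$ differences within the groups. The decoder above applies, with the rate of each difference in place of $\eta$, under two conditions. The matrix $A$ must be invertible, and the map $v\mapsto\bigl(\eta_gX^T(I+\eta_gL)^{-1}v\bigr)_{g\le G}$ must be injective. Each condition says that a polynomial in the inputs is nonzero. A product of spheres is a connected analytic manifold, so it suffices to check both at one point.

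Choose an orthonormal basis $f_1,\ldots,f_N$ such that $f_1,\ldots,f_p$ span the initial differences of the last group. After a change of basis within each group, the initial differences are the $f_i$. Let the inputs run cyclically through $f_1,\ldots,f_N$. If $f_i$ occurs $G_i$ times as an input, it is an initial difference in exactly $G_i$ groups.

In group $g$, the difference started at $f_i$ has $a_j=(1-\eta_g)^{\ell-1}$ at the $\ell$th occurrence of $f_i$, and $a_j=0$ at the other inputs. Up to permutations, $A$ is thus a direct sum of invertible Vandermonde matrices. The label of that occurrence enters the $f_i$ coordinate of group $g$ with coefficient $\eta_g(1-\eta_g)^{G_i-\ell}$. This gives injectivity in the same way.

For necessity, fix $B$ and apply Lemma~\ref{lem:degree} to the map from the $m$ lines to the final vectors. It shows that $KN>m(N-1)$.
\end{proof}

\subsection{Threshold for the Bayes error}

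We return to $\eta=1$.

\begin{theorem}\label{thm:bayes}
Let $m,N\ge2$. Then $\epsilon_*=\epsilon_{\rm Bayes}$ if and only if $r\ge\min(m,N)$.
\end{theorem}

\begin{proof}
Suppose $r\ge\min(m,N)$. Almost surely $\Pi_\cE\cV=\cE$, and so $(I-P)\cV=\cE$. The displacements
\[
J^k(m)-J^k(0)=(I-P)\bigl(B-J^k(0)\bigr)
\]
therefore have affine hull $\cE$. In particular, the ensemble reveals $\cE$. Choose weights with $\sum_kC_k=1$ for which the weighted displacement is zero. Then $\overline J=\sum_kC_kJ^k(m)=\sum_kC_kJ^k(0)$ satisfies $(I-P)(B-\overline J)=0$. Hence $\Pi_\cE\overline J=\Pi_\cE B$. For $m\ge N$ this says that $\overline J=B$.

Now suppose $r<\min(m,N)$, and that $\Pi_\cE B$ is almost surely a function of $(PV,z)$. Condition on $\cE$. We have
\[
\Pi_\cE(B-s)=\bigl[(I-P)|_\cE\bigr]^{-1}(z-s).
\]
By Fubini's theorem, we can fix values of $z$ such that the vectors $z-s$ form a basis of $\cE$ and the function is correct at each of them for almost all inputs. Thus $P$ is almost surely a function of $PV$.

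If $m\le N$, then $P$ determines the lines, by the decoder of Theorem~\ref{thm:decode} with $r=N$. This contradicts $(*)$.

If $m>N$, write $P=P''P'$, where $P'=Q_N\cdots Q_1$. Almost surely the kernel of $P''$ is $\R x_{N+1}$. Fix two values of $P''$ with different kernels, for each of which $P''P'$ is almost surely a function of $P'V$. Together these two products determine $P'$. So $P'$ is almost surely a function of $P'V$, which we have just excluded.
\end{proof}

\subsection{Optimal error below the threshold}

Consider the following rule. First form the average $z$ of Eq.~(\ref{z}). Next find the point $s+\Pi z$ nearest to $z$ in the affine hull of the \emph{initial} vectors. Write it as $\sum_kC_kJ^k(0)$ with $\sum_kC_k=1$, and predict with
\begin{equation}
\overline J=\sum_kC_kJ^k(m)=z+P\,\Pi z .
\label{rule}
\end{equation}
The weights depend only on the overlaps $J^k(0)\cdot J^{k'}(0)$ and $J^k(0)\cdot J^{k'}(m)$. With $b=B-s$, the error vector is
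\begin{equation}
e=B-\overline J=P\,\Pi_\perp b+P\,\Pi Pb .
\label{errvec}
\end{equation}
By Eq.~(\ref{moments}), its first term has mean square $\sigma^2=(d+|s|^2)\rho^m$. We put
\begin{equation}
\epsilon_0=\frac{\sigma^2}{2N}=\frac12\Bigl(1+q_*-\frac rN\Bigr)\Bigl(1-\frac1N\Bigr)^m ,
\label{eps0}
\end{equation}
which should be compared with Eq.~(\ref{const}).

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Suppose that $|J^k(0)|=\sqrt N$ for all $k$, that $d=N-r\ge c_0$, and that $m\ge c_0N^2\log N/d$. Then every combination rule has error at least $(1-1/N)\epsilon_0$, and rule~(\ref{rule}) has error at most $(1+1/N)\epsilon_0$.
\end{theorem}

The lower bound is a two-point argument. We show that the ensemble cannot distinguish the error vector $e$ from its negative.

\begin{proof}
\emph{Step 1: three periods of learning.}
Let $d'=\min(d,\lfloor N/2\rfloor)$, so that $d'\ge d/3$. Fix a subspace $\cV'\supset\cV$ of codimension $d'$. Put
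\[
m_1=\lceil40N\log N\rceil,\qquad
n=\lceil500N^2\log N/d'^2\rceil,\qquad
m_0=m_1+2d'n .
\]
Then $m_0\le cN^2\log N/d$. If $c_0$ is large enough, we have $m_0\le m$ and $e^{2m_0/N^2}\le N^2$.

Write $P=P_3P_2P_1$, where $P_1$ contains the first $m_1$ factors and $P_2$ the next $2d'n$. Put $Y=\|P_2\|\,\|P_1\|$. Equation~(\ref{moments}) gives
\begin{equation}
\av{Y^2}=N^2\rho^{m_0},\qquad
\av{Y^4}\le N^6\rho^{2m_0},\qquad
\rho^{m_0}\le\rho^{m_1}\le N^{-40}.
\label{Y}
\end{equation}
We also have $|s|^2\le N$, $\av{|b|^4}\le cN^2$ and $\sigma^2\ge\rho^m$.

Let $\widehat P_1$ be $P_1$ followed by the orthogonal projection onto $P_1\cV'$. The two matrices agree on $\cV'$. Applying Eq.~(\ref{dist}) to an orthonormal basis of $\cV'^\perp$ gives
\begin{equation}
\av{\|P_1-\widehat P_1\|^2}=d'(1-1/d')^{m_1}\le N\rho^{2m_1},
\label{lowrank}
\end{equation}
because $1-1/d'\le1-2/N\le\rho^2$. Define
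\[
M=P_2\widehat P_1,\qquad \theta=P_3M\,\Pi_\perp(z-s).
\]
The observed matrix is exactly $PV=P_3MV$.

\emph{Step 2: $e$ and $\theta$ are close.}
Since $z-s=b-Pb$,
\[
\theta=P\,\Pi_\perp b-P\,\Pi_\perp Pb+P_3P_2(\widehat P_1-P_1)\,\Pi_\perp(z-s).
\]
Both $|P\Pi Pb|$ and $|P\Pi_\perp Pb|$ are at most $\|P_3\|\,Y^2|b|$, because $P_3$ is a contraction. By independence and Eq.~(\ref{Y}), their mean squares are at most $cN^8\rho^{m+m_0}$. By Eq.~(\ref{lowrank}) and $|z-s|\le2|b|$, the last term has mean square at most $cN^3\rho^{m+m_1}$. Hence
\begin{equation}
\av{|e-P\Pi_\perp b|^2}+\av{|\theta-P\Pi_\perp b|^2}\le cN^{-32}\sigma^2 .
\label{close}
\end{equation}
This already proves the upper bound.

\emph{Step 3: a sign symmetry.}
Let $D=\Pi-\Pi_\perp$, and let $W$ be an independent Haar matrix in $O(N)$. Condition on $P_1$, and apply Lemma~\ref{lem:mix} to $P_2$ and an orthonormal basis of $P_1\cV'$. The range of $\widehat P_1$ lies in that subspace, so
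\[
\TV(M,WM)\le c\,nN^4N^{-25}\le cN^{-18}.
\]
The orthogonal matrix $D$ preserves $\cV'$. Replacing every input $x_j$ by $Dx_j$ therefore changes $M$ into $DMD$, and these two matrices have the same law. It follows that $WMD=(WD)(DMD)$ has the same law as $WM$. Thus
\begin{equation}
\TV(M,MD)\le cN^{-18}.
\label{sign}
\end{equation}

Given the inputs, $z$ is Gaussian with mean $Ps$ and covariance $(I-P)(I-P)^T$. Its total variation distance from a standard Gaussian is at most $c(\|P\|+|Ps|)$. This is trivial if $\|P\|>1/2$. Otherwise the eigenvalues $\lambda_i$ of the covariance are at least $1/4$, and $\sum_i(\lambda_i-1)^2\le9\|P\|^2$. The bound then follows from Pinsker's inequality, since the relative entropy is $\frac12\bigl[|Ps|^2+\sum_i(\lambda_i-1-\log\lambda_i)\bigr]$.

Now fix any value of $P_3$. We have $\|P\|+|Ps|\le2\sqrt N\,Y$, whose mean is at most $cN^{-18}$ by Eq.~(\ref{Y}). So $(M,z)$ is within $cN^{-18}$ in total variation of a pair formed by $M$ and an independent standard Gaussian vector. Together with Eq.~(\ref{sign}), this gives
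\[
\TV\bigl((M,z),(MD,z)\bigr)\le\delta,\qquad \delta=cN^{-18},
\]
uniformly in $P_3$. Replacing $M$ by $MD$ with $z$ held fixed preserves $P_3MV$ and changes $\theta$ into $-\theta$.

\emph{Step 4: the lower bound.}
Keep $P_3$ fixed. Let $\nu$ be the minimum of the laws of $(\theta,PV,z)$ and $(-\theta,PV,z)$. This measure is invariant under $\theta\mapsto-\theta$ and has mass at least $1-\delta$. For every function $g=g(PV,z)$, the symmetry and the Cauchy--Schwarz inequality give
\[
\av{|\theta-g|^2\mid P_3}
\ge\int\bigl(|\theta|^2+|g|^2\bigr)\,d\nu
\ge\av{|\theta|^2\mid P_3}-\sqrt{\delta\av{|\theta|^4\mid P_3}} .
\]
Since $|\theta|\le2\|P_3\|\,Y|b|$, the square root is at most $cN^{-9}\|P_3\|^2N^4\rho^{m_0}$. Averaging over $P_3$ yields
\[
\av{|\theta-g|^2}\ge\av{|\theta|^2}-cN^{-4}\rho^m .
\]
By Eq.~(\ref{close}) and the triangle inequality, $\av{|e-g|^2}\ge(1-cN^{-4})\sigma^2$ for every $g$. Finally, $B-e=\overline J$ is itself a function of $(PV,z)$. Equation~(\ref{epsstar}) therefore gives $\epsilon_*\ge(1-cN^{-4})\epsilon_0$. Since $N\ge c_0$, the theorem follows.
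\end{proof}

The upper bound does not need the factor $\log N$ in the learning time. The gain is already visible in the thermodynamic limit of Ref.~\cite{HO}.

\begin{proposition}\label{prop:fixed}
Let $N\to\infty$ with $m/N\to t<\infty$ and $r/N\to\kappa<1$. The error $\epsilon$ of rule~(\ref{rule}) satisfies
\[
\limsup_{N\to\infty}\frac{\epsilon}{\epsilon_0}\le
\left(1+\sqrt{\frac{(1+t)e^{-t}}{1-\kappa}}\right)^2 .
\]
\end{proposition}

\begin{proof}
Put $S=PP^T$ and $y_m=\av{\tr S^2}$. By invariance under orthogonal maps of $\cV^\perp$, the second term of Eq.~(\ref{errvec}) obeys
\[
\av{|P\Pi Pb|^2}\le\Bigl(1+\frac{|s|^2}d\Bigr)\av{\|P\Pi P\|^2}
\le\frac{\sigma^2\,y_m}{d\,\rho^m}.
\]
One more input changes $\tr S^2$ into $\tr S^2-2x^TS^2x+(x^TSx)^2$. The average of the last term over $x$ is $[(\tr S)^2+2\tr S^2]/[N(N+2)]$. With Eq.~(\ref{moments}), this gives $y_{m+1}\le\mu y_m+\mu^m$. Hence $y_m\le N\mu^m+m\mu^{m-1}$, and
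\[
\limsup_{N\to\infty}\frac{y_m}{d\,\rho^m}\le\frac{(1+t)e^{-t}}{1-\kappa}.
\]
The triangle inequality in Eq.~(\ref{errvec}) completes the proof.
\end{proof}

\section{Conclusion}

We have studied arbitrary combinations of linear perceptrons trained on-line from the same spherical inputs and a noiseless Gaussian teacher. The relevant size of the ensemble is the dimension $r$ of the affine hull of its initial vectors.

For $m,N\ge2$, the ensemble records the ordered examples exactly when $r\ge m$, and matches batch learning exactly when $r\ge\min(m,N)$. Under the conditions of Theorem~\ref{thm:main}, the best combination replaces the prefactor $1+q_*$ of constant weights by $1+q_*-r/N$, and leaves the rate of decay unchanged.

Three questions remain. First, our lower bound needs $t$ of order at least $\log N$. We have not determined $\epsilon_*$ at fixed $t$ when $r/N$ tends to a limit below $\min(t,1)$. Second, for $1\le N-r<c_0$ and $m\ge N$, Theorem~\ref{thm:bayes} shows that the error is positive but does not give its size. Third, the recovery of individual examples uses exact arithmetic and inputs of exactly unit length, and we make no claim about its numerical stability. The lower bounds remain valid if the rule sees the final weights only to finite precision.

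\end{document}
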